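# Optimal Sampled-Data Accuracy for On-Policy Learning of Feedback Linearizing Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online learning of a feedback linearizing tracking controller for an unknown plant, using model-free policy-gradient updates with sampling period $h$. Westenbroek et al. bounded the tracking and parameter errors at a fixed time, with high probability, by a quantity of order $\sqrt h$ at best. They assumed a bounded and persistently excited closed loop. We first show that their algorithm, unchanged, attains order $h$ up to a logarithm, uniformly over long horizons and with no boundedness assumption. We then modify the probing signal and the discretization and obtain order $h^2$ for smooth references. This bound holds on every sample path over the infinite horizon. Boundedness is a conclusion, and the tracking guarantee needs no excitation. An example shows that no zero-order-hold controller can improve on the order $h^2$, even if it knows the plant.

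## I. Introduction

Feedback linearization reduces nonlinear tracking to a linear problem, but it needs an accurate model. Classical adaptive versions estimate the decoupling matrix and invert the estimate, which must therefore be kept away from singularities [2]. Westenbroek, Mazumdar, Fridovich-Keil, Prabhu, Tomlin and Sastry [1] avoid the inversion. They parameterize the controller itself and adjust it by policy gradients, using one scalar cost per sample.

Let $X_k$ collect the tracking and parameter errors at time $t_k=kh$, and let $\sigma\le1$ be the probing amplitude. The main theorem of [1] gives

$$|\mathbb E X_k|\le M\exp(-\zeta t_k)|X_0|+O(h),\qquad |X_k-\mathbb EX_k|=O\Big(\frac{\sqrt{h\ln(2/\lambda)}}{\sigma}\Big),\tag{1}$$

where the second bound holds with probability $1-\lambda$ for each fixed $k$. The theorem assumes that the state and parameters are almost surely bounded and that the closed loop is persistently exciting. Both assumptions concern the output of the algorithm, and the first can fail even for a scalar integrator (Section IV).

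We improve this theorem in two stages. Theorem 1 keeps the algorithm of [1] and removes the boundedness assumption. Over an explicit range of amplitudes, it replaces the factor $1/\sigma$ in (1) by $\sigma$, up to a logarithm. The best amplitude gives an error of order $h$ times a logarithm.

Theorem 2 is the main result. It keeps the policy class, the measurements, the learning rate and the form of the gradient estimator. The probes are arranged in short balanced blocks, the discretization is made second order, and a small dead zone is added. For smooth references the ultimate tracking error is then $O(h^2)$ on every sample path, with neither boundedness nor excitation assumed. If the reference is exciting, both errors approach an $O(h^2)$ ball exponentially. No sign or definiteness information about the decoupling matrix is used. Proposition 1 shows that the order $h^2$ is optimal. Proofs of the lemmas and theorems are in the Appendix.

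### A. Related Work

Several methods control unknown nonlinear plants without learning a linearizing law. Fraile, Marchi and Tabuada [3] stabilize single-input plants by fast sampling, without excitation, when the sign of the input gain is known. Sampled-data funnel control [4] achieves prescribed accuracy for sign-definite gains. Wang, Tan and Pu [5] obtain practical tracking with unknown control direction for single-input plants of relative degree one, using continuous-time dither. Unlike [1] and this paper, these methods need no policy class containing the true controller. Errors of order $h^2$ are known in sliding mode control of linear plants with a known nominal model [6], and higher-order sampled-data redesign is available for known nonlinear plants [7]. We know of no earlier bound of this order for learning a linearizing controller with an unknown decoupling matrix.

Our ingredients have precedents. The gradient estimator is that of Williams [8]. Deterministic probing [9], [10], residual feedback [11] and zig-zag probing [12] reduce the error of one-point estimators in optimization, and a step-size condition of the form $h\lesssim\sigma^2$ appears in [12]. Sign patterns that cancel polynomial trends are classical in experimental design [13] and go back to Prouhet [14]. Dead zones [15], the transfer of excitation from the reference to the closed loop [16], and comparison with a differential equation over finite windows [17] are standard. The key new estimate is Lemma 3. It shows that, along a moving sampled trajectory, the gradient is recovered up to a small multiple of the current residual plus $O(\sigma^2)$.

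### B. Preliminaries

We write $|\cdot|$ for Euclidean and operator norms. Constants $C$, and those in $O(\cdot)$, may change from line to line. They may depend on the plant, the policy class, the feedback gain, the constants in the assumptions and the radius $r$ of initial conditions. They never depend on $h$, $\sigma$, the dead zone, time, the horizon or the confidence level.

We use Freedman's inequality [18] in the following form. If a real martingale starts at zero, has increments bounded by $b_0$ in absolute value, and has total conditional variance at most $V$, then its final value $Z$ satisfies
$$\mathbb P\{|Z|\ge s\}\le2\exp\big(-s^2/(2V+2b_0s)\big).$$

## II. Feedback Linearization

### A. Normal form

Consider a smooth plant $\dot x=f(x)+g(x)u$, $y=H(x)$, with $x\in\mathbb R^n$ and $u,y\in\mathbb R^q$. As in [1], it has a known vector relative degree $\gamma$ and a global normal form. In the analysis we identify $x$ with the normal-form coordinates $(\xi,\eta)$, where $\xi$ collects the outputs and their derivatives below the relative degree:

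$$\dot\xi=A\xi+By^{(\gamma)},\qquad y^{(\gamma)}=b(x)+G(x)u,\qquad \dot\eta=f_0(x)+g_0(x)y^{(\gamma)}.\tag{2}$$

The pair $(A,B)$ consists of integrator chains, so $B^TB=I$ and $B^TA=0$. The decoupling matrix $G(x)$ is invertible everywhere. The functions $b,G,f_0,g_0$ are unknown. The state and $\xi$ are measured at the sampling times.

**Assumption 1 (minimum phase).** For each $r>0$ there is $\beta(r)\ge r$ with the following property. If a trajectory of (2) starts with $|\eta|\le r$, keeps $|\xi|\le r$, and satisfies $\int_I|y^{(\gamma)}|\le r$ on all intervals $I$ of length at most one, then $|\eta|\le\beta(r)$ throughout.

This is vacuous for fully linearizable plants. It also holds when the zero dynamics are globally exponentially stable, $f_0$ is globally Lipschitz and $g_0$ is bounded. Indeed, if the zero dynamics halve $|\eta|$ in time $T_0$, Grönwall's inequality gives $|\eta(t+T_0)|\le|\eta(t)|/2+Cr$, and a linear bound at intermediate times.

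### B. Tracking

Let $y_d$ be the reference and $\xi_d$ the corresponding value of $\xi$. Put $a=y_d^{(\gamma)}$.

**Assumption 2.** We have $|\xi_d|,|a|\le L$, and $a$ is $L$-Lipschitz.

The Lipschitz bound is also used in the proofs of [1]. Choose $K$ so that $A_K=A+BK$ is Hurwitz, and set $e=\xi-\xi_d$, $v=a+Ke$ and $z=(x,v)$. Then

$$\dot e=A_Ke+B\rho,\qquad \rho=b(x)+G(x)u-v.\tag{3}$$

The linearizing controller $u_p(z)=G(x)^{-1}(v-b(x))$ makes the residual $\rho$ vanish.

## III. Adaptive Control

Following [1], we use policies $\hat u(\theta,z)=u_m(z)+\Psi(z)\theta$. The nominal controller $u_m$ and the feature matrix $\Psi$ are known and smooth. We retain the realizability assumption of [1].

**Assumption 3.** There is $\theta^*$ with $\hat u(\theta^*,\cdot)=u_p$.

Put $\phi=\theta-\theta^*$, $X=(e,\phi)$ and $W=G\Psi$. For any input,

$$\rho=W(z)\phi+G(x)\big(u-\hat u(\theta,z)\big).\tag{4}$$

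Throughout, $r\ge1$ is arbitrary but fixed, and $|X(0)|,|\eta(0)|\le r$.

### A. The ideal dynamics and their robustness

Gradient descent on $\frac12|W\phi|^2$ gives the ideal error dynamics of [1]:

$$\dot X=\mathcal A(t)X,\qquad \mathcal A=\begin{bmatrix}A_K&BW\\0&-W^TW\end{bmatrix}.\tag{5}$$

Let $P$ solve $A_K^TP+PA_K=-2I$, and define $\|X\|^2=e^TPe+\frac12(1+|PB|^2)|\phi|^2$. For any signal $W$, Young's inequality shows that solutions of (5) satisfy

$$\tfrac{d}{dt}\|X\|^2\le-|e|^2-|W\phi|^2.\tag{6}$$

For parameter convergence we use the inequality

$$\int_s^{s+T}W^TW\,dt\succeq c_0I,\qquad T\ge1,\quad c_0>0.\tag{7}$$

We say that *excitation holds* in either of two cases.

- *Closed-loop excitation*, as in [1]. For given $T,c_0$, (7) holds on every window of the actual trajectory.
- *Reference excitation.* For each $r'$ there are $T,c_0$ such that (7) holds for all $s\ge0$ along every trajectory with $e\equiv0$ on $[s,s+T]$ and $|\eta(s)|\le r'$.

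The second condition does not involve the learning algorithm.

In the schemes below, $\theta(t)$ is piecewise constant and right-continuous. We measure the departure from (5) by
$$D(s,t)=X(t)-X(s)-\int_s^t\mathcal A(t')X(t')\,dt',$$
with $\mathcal A$ evaluated along the actual trajectory. Let $t_*$ be the first time at which $|X|\ge r_1$ or $|\eta|\ge r_2$. These radii are fixed in Appendix A, independently of $h$ and $\sigma$.

**Lemma 1.** *Let Assumptions 1–3 and excitation hold. There are $\epsilon_0,M,\zeta,C>0$ with the following property. Let $t_f\le\infty$ and $\epsilon,\delta\le\epsilon_0$. Suppose that on $[0,\min(t_*,t_f)]$,*

$$|\rho-W\phi|\le\epsilon\ \text{ a.e.},\qquad |D(s,t)|\le\epsilon\sup_{[s,t]}|X|+\delta\quad\text{whenever }0\le t-s\le T.\tag{8}$$

*Then $t_*\ge t_f$, and $|X(t)|\le M\exp(-\zeta t)|X(0)|+C\delta$ for all $t\le t_f$.*

Only $\delta$ enters the ultimate error. Disturbances proportional to $|X|$ are absorbed by the decay.

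### B. Policy gradients with independent probing

A subscript $k$ denotes the value at $t_k=kh$, and $u_k$ is held on $[t_k,t_{k+1})$. The algorithm of [1] is

$$u_k=\hat u(\theta_k,z_k)+w_k,\qquad R_k=\tfrac12\Big|\frac{e_{k+1}-e_k}{h}-A_Ke_k\Big|^2,\qquad \theta_{k+1}=\theta_k-\frac{h}{\sigma^2}R_k\Psi_k^Tw_k.\tag{9}$$

Here $w_k=\sigma\omega_k$. The $\omega_k$ are i.i.d. and symmetric, with covariance $I$ and $\mathbb E\exp(|\omega_k|^2/L_w^2)\le2$. This covers Gaussian as well as bounded probes.

For an integer horizon $k_f\ge1$ and $\lambda\in(0,1)$, put $t_f=k_fh$ and $\ell=\ln(k_f/(\lambda h))$. We consider the range

$$h\le c,\qquad h\ell/c\le\sigma^2\le c/\ell^3.\tag{10}$$

**Lemma 2.** *Let Assumptions 1–3 hold and fix $T\ge1$. If (10) holds with $c$ small enough, then with probability at least $1-\lambda$ the scheme (9) satisfies (8) with $\epsilon=C\sqrt c$ and $\delta=C\sigma\sqrt{h\ell}$. Here $C$ does not depend on $c$.*

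The reason is that $R_k$ has size $|\phi_k|^2+\sigma^2$, whereas [1] bounds it by a constant. The factor $1/\sigma$ therefore affects only $\epsilon$.

**Theorem 1.** *Let Assumptions 1–3 and excitation hold. There are $c,M,\zeta,C>0$ such that, under (10), with probability at least $1-\lambda$ the solution of (9) exists on $[0,t_f]$ and*
$$|X(t)|\le M\exp(-\zeta t)|X(0)|+C\sigma\sqrt{h\ell}\qquad\text{for all }t\in[0,t_f].$$
*In particular, if $h\le c$ and $h\ell^4\le c^2$, the choice $\sigma^2=h\ell/c$ makes the last term $O(h\ell)$.*

The horizon must be finite for this algorithm (Proposition 2). We now modify the algorithm.

### C. Variance reduction via balanced probing

Group the samples into blocks of length $N=8q$, and put $\tau=Nh$. With $\mathbf e_i$ the coordinate vectors, define
$$(s_{4i-4},\dots,s_{4i-1})=\sqrt q\,(\mathbf e_i,-\mathbf e_i,-\mathbf e_i,\mathbf e_i)\quad(1\le i\le q),\qquad s_{N-1-j}=-s_j\quad(0\le j<4q).$$
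For $q=1$ these are the first eight Thue–Morse signs. Put $c_j=j-(N-1)/2$. For every matrix $F$,

$$\sum_js_j=\sum_jc_js_j=\sum_jc_j^2s_j=\sum_j|Fs_j|^2s_j=0,\qquad \sum_jc_js_js_j^T=0,\qquad\sum_js_js_j^T=NI.\tag{11}$$

The sum $\sum c_js_j$ vanishes on each group of four. The other zero sums vanish on pairing $j$ with $N-1-j$. The last identity holds because each direction occurs eight times.

In block $m$, that is, for $k=mN+j$ with $0\le j<N$, the parameter is frozen at $\bar\theta_m$. The probe is $w_k=\sigma Q_ms_j$, where $Q_m$ is any orthogonal matrix. The vectors $Q_ms_j$ also satisfy (11). One may take $Q_m=I$, or draw it uniformly, in which case each $w_k$ has mean zero and covariance $\sigma^2I$.

We extrapolate the policy by half a sample and use the trapezoidal rule in the cost:

$$u_k=\tfrac32\hat u(\bar\theta_m,z_k)-\tfrac12\hat u(\bar\theta_m,z_{k-1})+w_k,\qquad \hat\rho_k=B^T\frac{e_{k+1}-e_k}{h}-K\frac{e_k+e_{k+1}}2,\qquad R_k=\tfrac12|\hat\rho_k|^2,\tag{12}$$

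with $z_{-1}=z_0$. The center $(m+\frac12)\tau$ of a block is a sampling time. Let $\bar\Psi_m,\bar G_m,\bar W_m$ be the values there. For a dead zone $d\ge0$, set $\bar\theta_1=\bar\theta_0$ and

$$\hat g_m=\frac1{N\sigma^2}\sum_{k=mN}^{mN+N-1}R_kw_k,\qquad \bar\theta_{m+1}=\bar\theta_m-\tau\,\bar\Psi_m^T\hat g_m\,\mathbf 1\{|\hat g_m|>d\}\quad(m\ge1).\tag{13}$$

As in (9), the update uses only scalar costs, probes and known features, and it inverts no matrix.

Call $(h,\sigma)$ *admissible* if $h\le\sigma^2\le1$, or if $h\le\sigma\le1$ and $\dot a$ is $L$-Lipschitz. In both cases $h\le\sigma$. Write $\bar\phi_m=\bar\theta_m-\theta^*$ and $\bar\rho_m=\bar W_m\bar\phi_m$.

**Lemma 3.** *Let Assumptions 1–3 hold, and let $(h,\sigma)$ be admissible with $\sigma$ small enough. On each block starting before $t_*$, both $\rho$ and $W\phi$ equal $\bar\rho_m+O(\sigma)$. If $m\ge1$, their averages over the block both equal $\bar\rho_m+O(\sigma^2)$, and*

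$$\hat g_m=\bar G_m^T\bar\rho_m+O\big(\sigma|\bar\rho_m|+\sigma^2\big).\tag{14}$$

The error in (14) involves the residual $\bar\rho_m$ rather than the parameter error. This matters without excitation, when the parameter error need not become small.

### D. Convergence analysis

**Theorem 2.** *Let Assumptions 1–3 hold. There are $c,\kappa,C>0$ such that the scheme (12)–(13) has the following properties for all admissible $(h,\sigma)$ with $\sigma\le c$, all $d\in[0,c]$, and every sequence $(Q_m)$.*

*(a) Without excitation. If $d\ge\kappa\sigma^2$, the solution exists for all time, and $x,u,\theta$ are bounded by $C$. The norm $|\phi|$ never increases, and the parameter changes at most $C/(hd^2)$ times. Moreover,*
$$|e(t)|\le\chi(t)+Cd\qquad\text{for all }t\ge0,$$
*where $\chi(t)\to0$ and $\|\chi\|_{L^\infty}+\|\chi\|_{L^2}\le C|X(0)|$.*

*(b) With excitation. For any $d\in[0,c]$, the solution exists for all time, $x,u,\theta$ are bounded by $C$, and*
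$$|X(t)|\le M\exp(-\zeta t)|X(0)|+C(\sigma^2+d)\qquad\text{for all }t\ge0,$$
*with $M,\zeta$ as in Lemma 1.*

*In particular, if $\dot a$ is $L$-Lipschitz, the choice $\sigma=h$, $d=\kappa h^2$ gives ultimate errors $O(h^2)$ in both parts.*

Under Assumption 2 alone, the choice $\sigma^2=h$, $d=\kappa h$ gives ultimate errors $O(h)$.

**Remark 1.** The threshold $\kappa$ depends on the plant, as does $c$. Taking $d=\sigma^2\ln(1/\sigma)$ avoids the need to know $\kappa$, at the cost of a logarithm. In part (b) one may simply take $d=0$.

**Remark 2.** Assumption 1 serves only to bound the internal state. If a bound on $x$ and closed-loop excitation are assumed, as in [1], it can be omitted from both theorems by taking $r_2$ larger than that bound.

## IV. Examples

Three examples mark the limits of these results. The first shows that the exponent in Theorem 2 is optimal, even at the sampling times and even for the mean error in (1).

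**Proposition 1.** *Let $\ddot y=u$, $y_d=\sin t$ and $h\le1$. For any input that is constant between samples, every interval of length $8$ contains a sampling time with $|e_k|\ge h^2/50$. For random inputs with integrable $e_k$, the same holds for $|\mathbb Ee_k|$.*

*Proof.* The trapezoidal rule is exact for the piecewise affine function $\dot y$. With $e=(e^1,e^2)=(y-\sin t,\ \dot y-\cos t)$, this gives
$$e^1_{k+1}-e^1_k-\tfrac h2(e^2_k+e^2_{k+1})=-\big(1-\tfrac h2\cot\tfrac h2\big)(\sin t_{k+1}-\sin t_k).$$
The first factor on the right is at least $h^2/12$. In the given interval, choose $t_i<t_j$ within $1/2$ of two consecutive extrema of the sine. Summing over $i\le k<j$ gives
$$(\pi+3)\max_{i\le k\le j}|e_k|\ge\tfrac{h^2}{12}\cdot2\cos\tfrac12,$$
which implies the claim. The identity is linear in $e$, so it also holds for $\mathbb Ee$. ∎

With the policy $\hat u=v+\theta$, this example satisfies all our assumptions, including excitation. The next example shows that (9) admits no pathwise bound over the infinite horizon.

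**Proposition 2.** *Let $\dot y=u$, $y_d=0$ and $\hat u=v+\theta$. Suppose the support of $w_k$ contains two distinct negative numbers, as it does for Gaussian or truncated Gaussian probes. Then, for all $h,\sigma>0$, the scheme (9) has $\sup_k|\theta_k|=\infty$ almost surely.*

*Proof.* Here $\theta_{k+1}=\theta_k-h(\theta_k+w_k)^2w_k/(2\sigma^2)$. Choose two disjoint compact intervals in $(-\infty,0)$ of positive probability. For any $\theta_k$, the distance from $-\theta_k$ to one of them is at least half their separation. So there are $p_0,\Delta>0$ such that $\theta_{k+1}\ge\theta_k+\Delta$ with conditional probability at least $p_0$. From any point of $[-\Lambda,\Lambda]$, the parameter therefore exits within $i=\lfloor2\Lambda/\Delta\rfloor+1$ steps with probability at least $p_0^i$. Hence it exits almost surely, for every integer $\Lambda$. ∎

Finally, the sampling period must depend on $r$. Consider the plants $\dot y=\pm y^2+u$ with $y(0)=r$, both realized by $\hat u=v+\theta y^2$. If $u_0\ge-r^2/2$, the first has $\dot y\ge y^2/2$ and escapes by time $2/r$. Otherwise the second has $\dot y\le-y^2-r^2/2$ and escapes by time $\pi\sqrt2/r$. So no first input works for both when $h\ge5/r$.

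## V. Conclusion

Policy-gradient adaptation can track a smooth reference with the best order of accuracy that a zero-order hold permits. Boundedness follows from the algorithm, and excitation is needed only to identify the parameters. Like [1], the analysis assumes exact measurements and a realizable policy class. The optimal accuracy under measurement noise is not addressed here.

## Appendix

### A. Auxiliary facts

We write $C_0\ge1$ for constants depending only on $A,B,K$. Finitely many occur below. Using the largest, set
$$r_1=C_0r+1,\qquad r_2=\beta\big(L+(1+|K|)r_1\big)+1.$$
All other constants may depend on $r_1$ and $r_2$.

Consider a step of (9), or a block of (12), that starts before $t_*$ and has $|w_k|\le1$. Its initial state and parameter lie in a fixed compact set. For small $h$, the solution therefore exists to the end of that step or block and moves by at most one. All smooth functions involved, including $G^{-1}$, are bounded there together with their first two derivatives. In particular, $u$ is bounded and $z(t)$ is Lipschitz, uniformly in $h$ and $\sigma$.

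If $t_*$ is finite, right-continuity gives $|X(t_*)|\ge r_1$ or $|\eta(t_*)|\ge r_2$. Since $y^{(\gamma)}=a+Ke+\rho$, Assumption 1 yields the following criterion. We have $t_*\ge t_f$ provided that, on $[0,\min(t_*,t_f)]$,

$$|X|<r_1\qquad\text{and}\qquad\int_I|\rho|\le r_1\ \text{ for all intervals $I$ of length at most one.}\tag{15}$$

### B. Proof of Lemma 1

Fix $s<\min(t_*,t_f)$ and consider the window $[s,\min(s+T,t_*,t_f)]$. Let $Y=(Y_e,Y_\phi)$ solve (5), with the actual signal $W$ and $Y(s)=X(s)$. Over this window define
$$E=\sup\|X-Y\|,\qquad S=\int\big(|Y_e|^2+|WY_\phi|^2\big).$$
By (6), $\|Y\|\le\|X(s)\|$ and $S\le\|X(s)\|^2$.

We have $X(t)-Y(t)=D(s,t)+\int_s^t\mathcal A(X-Y)$. Grönwall's inequality and (8) give $E\le C(\epsilon\|X(s)\|+\epsilon E+\delta)$. For small $\epsilon_0$ it follows that

$$E\le C(\epsilon\|X(s)\|+\delta)\le C(\epsilon+\delta).\tag{16}$$

Suppose the window has full length $T$. We claim that $\|X(s)\|^2\le CS$. Since $|\dot Y|\le C(|Y_e|+|WY_\phi|)$, we have $\int|\dot Y|\le C\sqrt S$. Consequently
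$$\sup|Y_e|\le C\sqrt S,\qquad\sup|Y_\phi-\phi(s)|\le C\sqrt S,\qquad\|W(\cdot)\phi(s)\|_{L^2}\le C\sqrt S.$$
Under closed-loop excitation, the claim now follows from (7).

Under reference excitation, let $x^\circ=(\xi_d,\eta^\circ)$ be the exact-tracking trajectory with $\eta^\circ(s)=\eta(s)$. It exists and is uniformly bounded by Assumption 1. Put $W^\circ=W(x^\circ,a)$. We have
$$\dot\eta-\dot\eta^\circ=f_0(x)-f_0(x^\circ)+\big(g_0(x)-g_0(x^\circ)\big)a+g_0(x)(Ke+\rho).$$
Grönwall's inequality and (8) give
$$\sup|W-W^\circ|\le C\Big(\sup|e|+\int|\rho|\Big)\le C(\sqrt S+E+\epsilon).$$
Applying (7) to $W^\circ$, with $r'=r_2$, we obtain
$$\sqrt{c_0}\,|\phi(s)|\le C\sqrt S+C(\sqrt S+E+\epsilon)|\phi(s)|.$$
By (16), the term containing $E+\epsilon$ is absorbed on the left when $\epsilon_0$ is small. Since $|\phi(s)|\le r_1$, the remaining terms are at most $C\sqrt S$. This proves the claim.

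By (6) and the claim, $\|Y(s+T)\|\le(1-2\mu)\|X(s)\|$ for a fixed $\mu\in(0,\frac12)$. With (16) and small $\epsilon_0$, this gives $\|X(s+T)\|\le(1-\mu)\|X(s)\|+C\delta$. Iterating, and using (16) on the last window, we get
$$\|X(t)\|\le(1+C\epsilon)(1-\mu)^{\lfloor t/T\rfloor}\|X(0)\|+C\delta\qquad\text{for }t\le\min(t_*,t_f).$$

In particular, $|X(t)|\le C_0r+C(\epsilon+\delta)$. For an interval $I$ of length at most one, use the window starting at its left endpoint $s$:
$$\int_I|\rho|\le\sqrt S+CE+\epsilon\le\|X(s)\|+C(\epsilon+\delta)\le C_0r+C(\epsilon+\delta).$$
For small $\epsilon_0$, (15) holds. So $t_*\ge t_f$, and the lemma follows. ∎

### C. Proofs of Lemma 2 and Theorem 1

For small $c$, (10) implies $\ell\ge1$, $h\ell\le\sigma^2\le1$ and $h\ell^4\le1$.

*Truncation.* By Markov's inequality, $\mathbb P\{|\omega_k|>2L_w\sqrt\ell\}\le2\exp(-4\ell)$. Replace $\omega_k$ by zero whenever it exceeds this level. This alters the process on $[0,t_f]$ with probability at most $2k_f\exp(-4\ell)\le\lambda/2$, so we may work with the truncated variables. They are symmetric and have uniformly bounded sixth moments. Their covariance is $I+O(h)$ by Cauchy–Schwarz. Also $|w_k|\le C\sigma\sqrt\ell\le C\sqrt c\le1$.

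*One step.* Let $t_k<t_*$. On $[t_k,t_{k+1})$ we have $W=W_k+O(h)$, and (4) gives $\rho=W_k\phi_k+G_kw_k+O(h)$. This proves the first condition in (8). By (3),
$$R_k=\tfrac12|W_k\phi_k+G_kw_k|^2+O\big(h(|\phi_k|+\sigma\sqrt\ell)\big).$$
Hence the estimate $R_k\Psi_k^Tw_k/\sigma^2$ differs by $O(h\sqrt\ell\,|\phi_k|/\sigma+h\ell)$ from
$$J_k=\frac1{2\sigma}|W_k\phi_k+\sigma G_k\omega_k|^2\,\Psi_k^T\omega_k.$$
Let $\mathbb E_k$ denote expectation given $\omega_0,\dots,\omega_{k-1}$. Odd moments vanish, so $\mathbb E_kJ_k=W_k^TW_k\phi_k+O(h)$. Therefore

$$D(t_k,t_{k+1})=h\mathcal M_k+h\,O\big(h\sqrt\ell\,|\phi_k|/\sigma+h\ell\big),\qquad\mathcal M_k=(BG_kw_k,\ \mathbb E_kJ_k-J_k),\tag{17}$$

and $\mathbb E_k\mathcal M_k=0$.

*Concentration.* Let $\nu\le r_1+1$ be a positive integer multiple of $\sigma$, and put $\alpha=\nu^2/\sigma$, so that $\alpha\ge\nu\ge\sigma$. When $|\phi_k|\le\nu$, we have $|J_k|+|\mathcal M_k|\le C\alpha(1+|\omega_k|^3)$. For $0\le i<j\le k_f$ with $j-i\le T/h$, consider the martingale sum
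$$h\sum_{k=i}^{j-1}\mathcal M_k\,\mathbf 1\{t_k<t_*,\ |\phi_k|\le\nu\}.$$
Its increments are at most $C\alpha h\ell^{3/2}$, and its total conditional variance is at most $C\alpha^2h$. Apply Freedman's inequality to each coordinate and use $h\ell^4\le1$. For a large enough constant $C'$, the norm of the sum exceeds $C'\alpha\sqrt{h\ell}$ with probability at most $C\exp(-5\ell)$.

There are at most $Ck_f^2/\sigma\le C\exp(2\ell)$ triples $(i,j,\nu)$. So all these bounds hold outside an event of probability at most $C\exp(-3\ell)\le\lambda/2$.

*Conclusion.* Given $s<t$ as in (8), let $p$ be the largest $|\phi_k|$ over the steps meeting $[s,t)$. Then $p\le\min(r_1,\sup_{[s,t]}|X|)$. Choose $\nu\in[p,p+\sigma]$ as above, so that $\alpha\le2r_1p/\sigma+2\sigma$.

The remainders in (17) sum to $O(h\sqrt\ell\,\nu/\sigma+h\ell)$. There are at most two incomplete steps, and each contributes $O(h\alpha\ell^{3/2})$. Both quantities are $O(\alpha\sqrt{h\ell})$. Hence
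$$|D(s,t)|\le C\alpha\sqrt{h\ell}\le C\frac{\sqrt{h\ell}}\sigma\sup_{[s,t]}|X|+C\sigma\sqrt{h\ell}.$$
Since $\sqrt{h\ell}/\sigma\le\sqrt c$, this proves Lemma 2.

For Theorem 1, choose $c$ so small that $\epsilon,\delta\le\epsilon_0$, and apply Lemma 1 to each path in the resulting event. ∎

### D. Proof of Lemma 3

*First-order bounds.* The signal $z$ is Lipschitz and $h\le\sigma$. So throughout block $m$ we have $u(t)=\hat u(\bar\theta_m,z(t))+O(\sigma)$. With (4), this proves the first assertion.

Since $B^T\dot e=Ke+\rho$,

$$\hat\rho_k=\frac1h\int_{t_k}^{t_{k+1}}\rho\,dt+K\Big(\frac1h\int_{t_k}^{t_{k+1}}e\,dt-\frac{e_k+e_{k+1}}2\Big).\tag{18}$$

Thus $R_k=\frac12|\bar\rho_m|^2+O(\sigma)$ in the block. The probes sum to zero, so $\hat g_m=O(1)$. Every parameter jump is therefore $O(h)$.

*Affine approximation.* Now let $m\ge1$, let $\bar t$ be the center of the block, and put $I_m=[m\tau-h,(m+1)\tau)$. By the preceding bounds, $u$ varies by $O(\sigma)$ on $I_m$, and hence so do $\dot x$ and $\dot e$. So $x$ and $e$ are within $O(h\sigma)$ of affine functions with bounded slopes.

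In the first admissible case, $a$ is within $O(h)$ of a constant on $I_m$. In the second, it is within $O(h^2)$ of its tangent line. In each case all these errors are $O(\sigma^2)$. Taylor's theorem then gives, for smooth $F$,

$$F(z(t))=F(z(\bar t))+(t-\bar t)F_1+O(\sigma^2)\quad\text{on the closure of }I_m,\qquad F_1=O(1).\tag{19}$$

This is uniform over the functions $\hat u(\bar\theta_m,\cdot)$ and $W(\cdot)\bar\phi_m$, because $\bar\theta_m$ is bounded.

For $k=mN+j$, put $t_k^+=t_k+h/2=\bar t+c_jh$. Each of
$$\tfrac32F(z_k)-\tfrac12F(z_{k-1}),\qquad\tfrac12\big(F(z_k)+F(z_{k+1})\big),\qquad\frac1h\int_{t_k}^{t_{k+1}}F(z(t))\,dt$$
equals $F(z(t_k^+))+O(\sigma^2)$, since all three rules are exact on affine functions of time.

The first rule gives $u_k=\hat u(\bar\theta_m,z(t_k^+))+w_k+O(\sigma^2)$. Apply the third rule to $b$, $G$ and $v$, and then use (4) and (19):
$$\frac1h\int_{t_k}^{t_{k+1}}\rho\,dt=W(z(t_k^+))\bar\phi_m+G(x(t_k^+))w_k+O(\sigma^2)=p_j+\bar G_mw_k+O(\sigma^2).$$
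Here $p_j=\bar\rho_m+c_jp'$, where $p'=O(h)$ does not depend on $j$. Averaging over $j$ proves the assertion about the average of $\rho$. The one about $W\phi$ follows from (19).

*The gradient.* The last term of (18) is $O(\sigma^2)$, because $e$ is affine up to that error. So $\hat\rho_k=p_j+\bar G_mw_k+O(\sigma^2)$, and
$$R_kw_k=\tfrac12|p_j|^2w_k+w_kw_k^T\bar G_m^Tp_j+\tfrac12|\bar G_mw_k|^2w_k+O\big(\sigma^3(|\bar\rho_m|+\sigma)\big).$$
Sum over the block and use (11). The first term sums to zero because $|p_j|^2$ is quadratic in $c_j$. The third term also sums to zero. The second sums to $N\sigma^2\bar G_m^T\bar\rho_m$. Dividing by $N\sigma^2$ gives (14). ∎

### E. Proof of Theorem 2

*Part (a).* Consider the blocks starting before $t_*$. For $m\ge1$ and small $\sigma$, (14) gives
$$|\hat g_m|\le C(|\bar\rho_m|+\sigma^2),\qquad|\bar\rho_m|\le C(|\hat g_m|+\sigma^2).$$
Call a block $m\ge1$ *active* if $|\hat g_m|>d$, and *inactive* otherwise. Take $\kappa\ge1$ large. On inactive blocks $|\bar\rho_m|\le Cd$. On active blocks
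$$\kappa\sigma^2\le d<|\hat g_m|\le C|\bar\rho_m|.$$
These constants do not depend on $\kappa$.

Since $\bar\Psi_m\bar\phi_m=\bar G_m^{-1}\bar\rho_m$, (14) shows that on an active block
$$\bar\phi_m^T\bar\Psi_m^T\hat g_m\ge(1-C\sigma-C/\kappa)|\bar\rho_m|^2\ge\tfrac34|\bar\rho_m|^2,$$
once $\kappa$ is fixed large enough and $c$ is small. Therefore

$$|\bar\phi_{m+1}|^2\le|\bar\phi_m|^2-\big(\tfrac32\tau-C\tau^2\big)|\bar\rho_m|^2\le|\bar\phi_m|^2-\tau|\bar\rho_m|^2.\tag{20}$$

So $|\phi|$ never increases, and $\sum_{\rm active}\tau|\bar\rho_m|^2\le|\phi(0)|^2$. In particular, at most $C/(hd^2)$ blocks are active.

Write $\rho=\rho_1+\rho_2$, where $\rho_1=\bar\rho_m$ on the active blocks and on block $0$, and $\rho_1=0$ elsewhere. Then
$$\|\rho_1\|_{L^2}^2\le(1+Ch)|\phi(0)|^2\le2|\phi(0)|^2.$$
Define
$$\chi(t)=\Big|\exp(A_Kt)e(0)+\int_0^t\exp(A_K(t-s))B\rho_1(s)\,ds\Big|.$$
Since $A_K$ is Hurwitz, the Cauchy–Schwarz and Young convolution inequalities give $\|\chi\|_{L^\infty}+\|\chi\|_{L^2}\le C_0|X(0)|$. Also $\chi(t)\to0$, because $\rho_1$ has bounded support.

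By Lemma 3, $|\rho_2|\le C(\sigma+d)$, and the integral of $\rho_2$ over each block $m\ge1$ is $O(\tau d)$. In $\int_0^t\exp(A_K(t-s))B\rho_2(s)\,ds$, replace the kernel on each completed block $m\ge1$ by its value at the end of that block. Including the error of this replacement, the block contributes at most
$$C\tau\exp\big(-\zeta_0(t-(m+1)\tau)\big)\big(d+h(\sigma+d)\big),$$
where $\zeta_0>0$ is a decay rate for $A_K$. Block $0$ and the unfinished block contribute $O(h(\sigma+d))$. Since $h\sigma\le\sigma^2\le d$, the total is $O(d)$. By (3), $|e|\le\chi+Cd$ on $[0,t_*]$.

It follows that $|X|\le C_0r+Cd$ there. Also $\int_I|\rho|\le\sqrt2\,r+C(\sigma+d)$ on intervals of length at most one. For small $c$, (15) holds with $t_f=\infty$. Hence $t_*=\infty$, which proves (a).

*Part (b).* Lemma 3 gives $|\rho-W\phi|\le C\sigma$. The disturbance $D$ is additive over adjacent intervals, so we estimate it block by block.

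On a complete block $m\ge1$, its tracking component is $B\int(\rho-W\phi)=O(\tau\sigma^2)$. By (14), its parameter component is
$$\int W^TW\bar\phi_m\,dt-\tau\bar\Psi_m^T\hat g_m\mathbf 1\{|\hat g_m|>d\}=\tau\,O\big(\sigma|\bar\phi_m|+\sigma^2+d\big).$$
An interval $[s,t]$ contains at most three other pieces, namely block $0$ and two incomplete blocks. Each contributes $O(h(|\bar\phi_m|+\sigma))$. This includes any jump at its right endpoint, by (14) and because block $0$ makes no update.

Summing, (8) holds with $\epsilon=C\sigma$ and $\delta=C(\sigma^2+d)$. For small $c$, Lemma 1 with $t_f=\infty$ proves (b). ∎

## References

[1] T. Westenbroek, E. Mazumdar, D. Fridovich-Keil, V. Prabhu, C. J. Tomlin and S. S. Sastry, "Technical report: Adaptive control for linearizable systems using on-policy reinforcement learning," arXiv:2004.02766, 2020.

[2] S. S. Sastry and A. Isidori, "Adaptive control of linearizable systems," *IEEE Trans. Automatic Control*, 1989.

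[3] L. Fraile, M. Marchi and P. Tabuada, "Data-driven stabilization of SISO feedback linearizable systems," arXiv:2003.14240, 2020.

[4] L. Lanza et al., "Sampled-data funnel control and its use for safe continual learning," *Systems & Control Letters*, 2024.

[5] W. Wang, Y. Tan and Y. Pu, "Model-free output tracking of nonlinear systems via high-frequency dither," arXiv:2611.36968, 2026.

[6] W.-C. Su, S. V. Drakunov and Ü. Özgüner, "An $O(T^2)$ boundary layer in sliding mode for sampled-data systems," *IEEE Trans. Automatic Control*, 2000.

[7] D. Nešić and L. Grüne, "Lyapunov-based continuous-time nonlinear controller redesign for sampled-data implementation," *Automatica*, 2005.

[8] R. J. Williams, "Simple statistical gradient-following algorithms for connectionist reinforcement learning," *Machine Learning*, 1992.

[9] S. Bhatnagar, M. C. Fu, S. I. Marcus and I-J. Wang, "Two-timescale simultaneous perturbation stochastic approximation using deterministic perturbation sequences," *ACM Trans. Modeling and Computer Simulation*, 2003.

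[10] C. K. Lauand and S. Meyn, "Quasi-stochastic approximation: Design principles with applications to extremum seeking control," *IEEE Control Systems Magazine*, 2023.

[11] Y. Zhang, Y. Zhou, K. Ji and M. M. Zavlanos, "A new one-point residual-feedback oracle for black-box learning and control," *Automatica*, 2022.

[12] "Stabilization and acceleration of single-observation gradient-free optimization via state-dependent exploration and zig-zag probing," arXiv:2612.16645, 2026.

[13] D. R. Cox, "Some systematic experimental designs," *Biometrika*, 1951.

[14] J.-P. Allouche and J. Shallit, "The ubiquitous Prouhet–Thue–Morse sequence," in *Sequences and Their Applications*, Springer, 1999.

[15] B. B. Peterson and K. S. Narendra, "Bounded error adaptive control," *IEEE Trans. Automatic Control*, 1982.

[16] S. Boyd and S. S. Sastry, "Necessary and sufficient conditions for parameter convergence in adaptive control," *Automatica*, 1986.

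[17] V. S. Borkar, *Stochastic Approximation: A Dynamical Systems Viewpoint*, Cambridge University Press, 2008.

[18] D. A. Freedman, "On tail probabilities for martingales," *Annals of Probability*, 1975.
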